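# Disturbance rejection with least control growth for classes of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a feedback must grow in order to reject disturbances globally in an uncertain triangular system. The first class considered, $\mathcal C_1$, consists of strict-feedback systems with $r$ measured states $\xi$, unmeasured linear Hurwitz zero-dynamics, and unmatched disturbances. Let $\varphi$ be a known envelope of the nonlinearities, including the loop through the zero-dynamics. It must obey a mild derivative bound and grow at least like a power greater than one (greater than two if the virtual control coefficients are unbounded). Every system in $\mathcal C_1$ has such an envelope. An explicit static, locally Lipschitz feedback is shown to give input-to-state stability, with arbitrarily small asymptotic gain to the output, while satisfying $|u|\le C\varphi(|\xi|)$. Only the constant depends on $r$, so unmatched nonlinearities require no faster growth than matched ones. For nonlinearities of order $p>1$, with bounded control coefficients and no zero-dynamics, the least worst-case exponents are determined: $p$ for the amplitude of the feedback, $p-p^{1-r}$ for its slope, and $p^r$ for the transient peak of the input. One feedback attains all three. In the same setting, for integer $p\ge3$, the least worst-case degree of a polynomial feedback is exactly $1+2r\lfloor p/2\rfloor$. The amplitude bound is then extended to a second class, $\mathcal C_2$, of minimum-phase output-feedback systems with matched disturbances of known bound.

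## 1 Introduction

The subject of this work is the control expenditure needed for non-adaptive global robust disturbance rejection, for the two classes of systems studied by Messineo [1].

The first class, $\mathcal C_1$, contains uncertain strict-feedback systems with unmeasured Hurwitz zero-dynamics and unmatched disturbances. Recursive designs render such systems input-to-state stable (ISS) [1–4], and adaptive designs also accommodate unknown parameter bounds [5]. The gains, however, compound from one step to the next. In [1], each new gain dominates the squared gradient of the previous virtual control. With polynomial gains, a nonlinearity of degree $p$ then leads after $r$ steps to a feedback of degree at least $1+3^{r-1}(p-1)$. A bounded sliding-mode unit is added in [1] in the hope of lowering the high-gain expenditure. This leaves open how much of that expenditure is necessary.

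Partial answers are known. Under linear growth, a linear feedback suffices [6]. Under boundedness assumptions on the nonlinearities, bounded feedbacks are available [7, 8]. For superlinear uncertainties, Freeman and Kokotović showed that the usual Lyapunov functions produce needlessly "hard" control laws, and softened them by flattening the Lyapunov function [9, 3]. Differentiation of virtual controls can be avoided by filters, with semiglobal guarantees [10], by time-varying performance bounds that contain the initial error [11], or by a dynamic scaling gain [12]. For superlinear uncertainties, we know of no earlier global stabilizer whose growth order is independent of $r$, and of no determination of the least order for general $r$.

Three results are proved here for $\mathcal C_1$.

1. If $\varphi$ is an envelope of the plant in the sense of Property 2.3, then $r$ nested units of the sliding-mode type used in [1], with state-dependent levels, achieve ISS with $|u|\le C\varphi(|\xi|)$ (Theorem 4). The law is static and contains no derivatives. Its growth is already necessary for a single matched nonlinearity.
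2. For growth of order $p>1$, bounded control coefficients and no zero-dynamics, the least exponents of amplitude, slope and transient peak are found (Theorem 7). The slope exponent $p-p^{1-r}$ is the unavoidable part of the hardening described in [9]. It stays below $p$ for every $r$.
3. In the same setting, with integer $p\ge3$, polynomial feedback does pay for each additional state. Its least degree is $1+2r\lfloor p/2\rfloor$, and a lower degree cannot even prevent finite escape (Theorem 8).

These results concern orders of growth. The constants depend on $r$ and on the required accuracy, and are not optimized.

As to the method, the Lyapunov function does not measure the distance from the virtual controls. It is a maximum of nested *stopping distances*, each estimating how far one state can travel before the next is able to turn it back. Its one-sided recursion resembles nonovershooting design [13]. The shape of the feedback is indebted to nested saturations [14] and to quasi-continuous sliding-mode control [15]. The zero-dynamics are handled by the max-type small-gain construction of [16]. The polynomial law uses a static variant of the state scaling in [12].

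The second class, $\mathcal C_2$, contains uncertain minimum-phase systems with output-dependent nonlinearities and matched disturbances, in which only the output is measured. The filtered transformation of Marino and Tomei [17], with the disturbance split as in [1], reduces it to $\mathcal C_1$. The resulting controller is a fixed linear filter followed by a static map whose growth order does not depend on the relative degree (Theorem 10).

## 2 Class $\mathcal C_1$ systems

Norms are Euclidean, and $\|\cdot\|$ is the essential supremum over $t\ge0$. Write $\xi^i=(\xi_1,\dots,\xi_i)^T$, $\xi=\xi^r$, $m_i=|\xi^i|$ and $m_0=0$. The letter $C$ denotes positive constants that may change from line to line. They never depend on the state, the time, or the values of the parameters and disturbances.

The class is described by the following properties.

**Property 2.1.** The dynamics are
$$
\begin{aligned}
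\dot z&=F(\bar\mu)z+G(\xi_1,\mu)\xi_1,\\
\dot\xi_i&=H_i(\xi^i,\mu)z+K_i(\xi^i,\mu)\xi^i+b_i(\xi^i,\mu)\xi_{i+1}+d_i,\qquad 1\le i\le r,
\end{aligned}\tag{1}
$$
where $\xi_{r+1}$ stands for $u+\Delta$ and all the maps are smooth. The unknown vectors $\bar\mu$ and $\mu$ range in compact sets. The first is constant and the second is a measurable function of time. The disturbance $d=(d_1,\dots,d_r,\Delta)$ is measurable and bounded.

**Property 2.2.** Every $F(\bar\mu)$ is Hurwitz, and $b_i\ge b_0>0$ for all $i$. Only $\xi$ is measured.

**Property 2.3 (envelope).** There are constants $q>0$, $c\ge1$, $\nu\in\{0,1\}$, and a known nondecreasing $C^1$ function $\gamma:[0,\infty)\to[1,\infty)$, such that, with $\varphi(s)=s\gamma(s)$,
$$
\frac{\gamma(t)}{\gamma(s)}\ge\frac1c\Big(\frac{1+t}{1+s}\Big)^{q+\nu}\quad(t\ge s\ge0),\qquad \varphi'(s)\le c\,\gamma(s)^{1+q}.\tag{2}
$$
Moreover, for some nondecreasing $h\ge0$ and some nondecreasing $C^1$ function $g>0$,
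$$
\begin{gathered}
|G|\le g(m_1),\qquad |H_i|\le h(m_i),\qquad h(s)g(2s)\le c\gamma(s),\\
|K_i|\le c\gamma(m_i),\qquad b_i\le c\gamma(m_i)^\nu\quad(i<r).
\end{gathered}\tag{3}
$$

*Remark 2.1.* Condition (2) holds for $\gamma(s)=(1+s)^{p-1}$ with $p>1+\nu$, for $e^s$, and for iterated exponentials. Property 2.3 excludes no system satisfying Properties 2.1 and 2.2. Indeed, by compactness, (3) holds with $\nu=1$ for some continuous nondecreasing $\bar\gamma\ge1$ in place of $\gamma$. Put
$$
\ell(s)=\int_s^{s+1}\frac{dt}{\bar\gamma(t)},\qquad \gamma(s)=\frac{(1+s)^2}{\ell(s)}.
$$
Then $\gamma\ge\bar\gamma$ and $-1\le\ell'\le0$, so $\varphi'\le3\gamma+\gamma^2$. Hence (2) holds with $q=\nu=1$.

*Remark 2.2.* Two limits apply to any design. First, take a chain of integrators ending with $\dot\xi_r=u+\mu K(\xi_1)\xi_1$, where $|\mu|\le1$ and $K(s)\ge\gamma(|s|)$. A static feedback $k$ leaves a nonzero equilibrium for some $\mu$ unless $|k(s,0,\dots,0)|>\varphi(s)$ for all $s>0$. Growth of order $\varphi$ is therefore necessary.

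Second, if $\dot\xi_1=\xi_2+1$ and $\xi_1$ is bounded, the time average of $\xi_2$ tends to $-1$. Thus, under unmatched disturbances, the small ultimate bound stated in [1] cannot hold for the whole state in the original coordinates. It will be established for $(z,\xi_1)$.

Given gains $\kappa_1,\dots,\kappa_r\ge2$, the proposed feedback is
$$
\alpha_0=0,\qquad e_i=\xi_i-\alpha_{i-1},\qquad \alpha_i=-10\,\kappa_i\,\varphi(m_i)\,\frac{e_i}{m_i+|e_i|},\qquad u=\alpha_r,\tag{4}
$$
with $\alpha_i=0$ when $m_i=0$. It is odd in $\xi$. It is locally Lipschitz, because the partial derivatives of $me/(m+|e|)$ are bounded by one.

### 2.1 Preliminary results

Extend $\varphi$ to an odd function on $\mathbb R$. Then $\varphi'\ge1$, and $\varphi(\lambda s)\ge\lambda\varphi(s)$ for $\lambda\ge1$ and $s\ge0$. The first lemma constructs the stopping distance.

**Lemma 1.** *For each $\kappa\ge2$ there are a $C^1$ function $E:[0,\infty)\times\mathbb R\to\mathbb R$ and a constant $C$ such that, with $w=\varphi^{-1}(|v|/\kappa)$:*

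1. *$E(m,\cdot)$ is an increasing bijection of $\mathbb R$, $E(m,-\kappa\varphi(m))=0$, and $E(m,v)+E(m,-v)\ge0$.*
2. *$|E(m,v)|\le\max\{m,w\}/320$ and $w\le C(|E(m,v)|+m)$.*
3. *$|\partial_mE|\le C$ and $1/(C\varphi'(w))\le\partial_vE\le C$.*
4. *If $M\ge\max\{m,|v|/2\}$, then $\varphi(m)+\gamma(m)^\nu M\le C\,\partial_vE(m,v)\,\varphi(M)$.*

*Proof.* Define
$$
A(t)=\int_0^t\frac{d\tau}{(1+|\tau|)^{1+q}},\qquad \Psi(m,v)=(1+m)A\Big(\frac v{1+m}\Big)+\varphi^{-1}\Big(\frac v\kappa\Big),
$$
$$
E(m,v)=\varepsilon\,[\Psi(m,v)+\Psi(m,\kappa\varphi(m))],
$$
with $\varepsilon>0$ to be chosen. Point (1) holds because $\Psi(m,\cdot)$ is odd, increasing and onto.

For point (2), note that $|A(t)|\le\min\{|t|,1/q\}$. If $\max\{m,w\}\ge1$, the first term of $\Psi$ has modulus at most $2\max\{m,w\}/q$. Otherwise its modulus is at most $|v|\le\kappa\gamma(1)w$. Hence $|\Psi(m,v)|\le C\max\{m,w\}$, and in particular $\Psi(m,\kappa\varphi(m))\le Cm$. A small $\varepsilon$ gives the first inequality. The second follows from $w\le|\Psi(m,v)|$.

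Next, treating $s\le1$ and $s\ge1$ separately, one finds
$$
\frac{1+\varphi(s)}{1+s}\ge\frac{\gamma(s)}{2\gamma(1)}.\tag{5}
$$
With $t=v/(1+m)$, the derivatives of $\Psi$ satisfy
$$
|\partial_m\Psi|=|A(t)-tA'(t)|\le\frac1q,\qquad \partial_v\Psi=A'(t)+\frac1{\kappa\varphi'(w)}.
$$
The derivative of $m\mapsto\Psi(m,\kappa\varphi(m))$ is $A(t)-tA'(t)+\kappa\varphi'(m)A'(t)+1$, now with $t=\kappa\varphi(m)/(1+m)$. By (5), $A'(t)\le C\gamma(m)^{-1-q}$ there, so this derivative is bounded in view of (2). This proves point (3).

For point (4), put $\varrho=(1+M)/(1+m)\ge1$. Then $1+|v|/(1+m)\le3\varrho$, and (2) gives
$$
A'\Big(\frac v{1+m}\Big)\varphi(M)\ge C^{-1}\varrho^{\nu-1}\gamma(m)M.
$$
This settles the case $\nu=1$. If $\nu=0$, the right-hand side is at least $\varphi(m)/C$, since $M/\varrho\ge m$. Furthermore, (2), (5) and $\varphi(w)\le M$ give
$$
\varphi'(w)\le c\gamma(w)^{1+q}\le C\gamma(\varphi(w))\le C\gamma(M).
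$$
Hence $M\le C\varphi(M)/\varphi'(w)$, which bounds the remaining term. $\square$

Let $E_l$ be the function of Lemma 1 for $\kappa=\kappa_l$. For each $i\le r$, define $P_i$ by the backward recursion
$$
\eta_i=\xi_i,\qquad \eta_l=\xi_l+E_l(m_l,\eta_{l+1})\quad(l=i-1,\dots,1),\qquad P_i(\xi)=\eta_1,\tag{6}
$$
and set
$$
V(\xi)=\max_{1\le i\le r}\max\{P_i(\xi),P_i(-\xi)\}.
$$
These functions are globally Lipschitz by Lemma 1(3), and they do not depend on $\kappa_r$.

For $R\ge0$, define thresholds $\tau_l=\tau_l(\xi,R)$ by the forward recursion
$$
\tau_1=R,\qquad E_l(m_l,\tau_{l+1})=\tau_l-\xi_l.\tag{7}
$$
By monotonicity of the $E_l$, one has $P_i(\xi)\le R$ if and only if $\xi_i\le\tau_i(\xi,R)$. The same equivalence holds with equalities.

**Lemma 2.** *For any gains $\kappa_l\ge2$, the following holds.*

1. *In (6), let $M_l=\max\{m_l,|\eta_l|/2\}$. Then $|P_i|/2\le M_1\le\dots\le M_i=m_i$, and $\varphi(M_l)\le\varphi(m_l)+M_{l+1}$ for $l<i$. In particular, $|\xi_1|\le V(\xi)\le2|\xi|$.*
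2. *Let $B_1(s)=s$ and $B_{l+1}(s)=\varphi(CB_l(s))$, with $C$ large and independent of $\kappa_r$. Then $m_l\le B_l(V(\xi))$, and $|\tau_l(\pm\xi,R)|\le B_l(V(\xi))$ for $0\le R\le V(\xi)$.*
3. *If $P_i(\xi)=V(\xi)$ with $i<r$, then $\xi_{i+1}\le-\kappa_i\varphi(m_i)$.*
4. *If $P_r(\xi)=V(\xi)$, then $\alpha_r(\xi)\le-\kappa_r\varphi(m_r)$.*

*Proof.* Let $w=\varphi^{-1}(|\eta_{l+1}|/\kappa_l)$. Lemma 1(2) gives $M_l\le\max\{m_l,w\}$. Also $w\le\varphi(w)\le|\eta_{l+1}|/2\le M_{l+1}$. Point (1) follows, on recalling that $P_1(\xi)=\xi_1$.

Point (2) is clear for $l=1$. If it holds for $l$, then (7) and Lemma 1(2) give $|\tau_{l+1}(\pm\xi,R)|\le\kappa_l\varphi(CB_l(V))$. Since $\pm\xi_{l+1}\le\tau_{l+1}(\pm\xi,V)$, the same bound holds for $|\xi_{l+1}|$. Enlarging $C$ gives the claim for $l+1$.

From now on take $R=V(\xi)$, and put $\sigma_l=\tau_l-\xi_l\ge0$ and $\Phi_l=\kappa_l\varphi(m_l)\ge m_l$. By (7) and Lemma 1(1),
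$$
\tau_{l+1}\ge-\Phi_l,\tag{8}
$$
with equality when $\sigma_l=0$. Since $\xi_{i+1}\le\tau_{i+1}$, this proves point (3). Lemma 1(2) also gives $E_l(m_l,20\Phi_l)\le m_l/16$, so
$$
\sigma_l>m_l/16\quad\Longrightarrow\quad\tau_{l+1}>20\Phi_l.\tag{9}
$$

For point (4), we show by induction that
$$
3(\tau_l-\alpha_{l-1})\ge|\tau_l|+m_{l-1}.\tag{10}
$$
This is clear for $l=1$. If (10) holds, then $m_l\le m_{l-1}+|\tau_l|+\sigma_l$ yields
$$
e_l=\tau_l-\alpha_{l-1}-\sigma_l\ge(m_l-4\sigma_l)/3.\tag{11}
$$
For $l<r$ there are two cases.

- If $\sigma_l\le m_l/16$, then $e_l\ge m_l/4$, and hence $\alpha_l\le-2\Phi_l$. By (8), $\tau_{l+1}-\alpha_l\ge\max\{|\tau_{l+1}|,\Phi_l\}$.
- If $\sigma_l>m_l/16$, then (9) gives $\tau_{l+1}>20\Phi_l\ge2|\alpha_l|$. Hence $3(\tau_{l+1}-\alpha_l)\ge\frac32\tau_{l+1}\ge\tau_{l+1}+m_l$.

In both cases (10) holds for $l+1$. Finally, $P_r(\xi)=V(\xi)$ means $\sigma_r=0$, and then (11) gives $\alpha_r\le-2\Phi_r$. $\square$

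Call a feedback $u=k(\xi)$ *admissible* if it is odd and locally Lipschitz, and $k(\xi)\le-\kappa_r\varphi(m_r)$ whenever $P_r(\xi)=V(\xi)$. By Lemma 2, the law (4) is admissible.

Say that the gains are *successively large* if each $\kappa_i$ exceeds a threshold that depends only on the fixed data and on $\kappa_1,\dots,\kappa_{i-1}$.

**Lemma 3.** *Fix $\delta,c_z>0$. If the gains are successively large, then along every solution of (1) under an admissible feedback, for almost every $t$,*
$$
\delta|d|\le V\quad\text{and}\quad|z|\le c_zVg(V)\qquad\Longrightarrow\qquad\dot V\le-V.
$$

*Proof.* For almost every $t$, the functions $\xi$, $m_l$, $P_i(\pm\xi)$ and $V$ are differentiable, and $\dot V$ equals the derivative of any term attaining the maximum. The bounds used below are invariant under a change of sign, so we may suppose $V=P_i(\xi)$. In this proof the constants depend on $\kappa_1,\dots,\kappa_{i-1}$, but not on $\kappa_i,\dots,\kappa_r$.

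Let $f_j=H_jz+K_j\xi^j+d_j$. For $j\le l\le i$, Lemma 2(1) gives $V\le2M_l$ and $m_j\le M_l$. Therefore, by (3),
$$
|f_j|\le2c_zM_l\,h(M_l)g(2M_l)+c\varphi(M_l)+2M_l/\delta\le C\varphi(M_l).\tag{12}
$$
For $l<i$, put $D_l=\partial_vE_l(m_l,\eta_{l+1})>0$. Using (3), (12) and Lemma 2(1), and then Lemma 1(4) with $M=M_{l+1}$, one obtains
$$
\varphi(M_l)+|\dot\xi^l|\le C\big(\varphi(m_l)+\gamma(m_l)^\nu M_{l+1}\big)\le CD_l\,\varphi(M_{l+1}).
$$
The same function $\varphi$ appears at both ends, which is why the growth does not compound. Iterating up to $M_i=m_i$ gives
$$
\varphi(M_l)+|\dot\xi^l|\le CD_l\cdots D_{i-1}\,\varphi(m_i).\tag{13}
$$

By (6), Lemma 1(3) and $|\dot m_l|\le|\dot\xi^l|$, one has $\dot\eta_l\le C|\dot\xi^l|+D_l\dot\eta_{l+1}$. Moreover, $\dot\eta_i=f_i+b_i\xi_{i+1}$ and $V\le2\varphi(M_1)$. Combining these facts with (12) and (13) yields
$$
\dot V+V\le D_1\cdots D_{i-1}\big(b_i\xi_{i+1}+C_i\varphi(m_i)\big),\tag{14}
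$$
where the empty product equals one.

If $i<r$, Lemma 2(3) gives $\xi_{i+1}\le-\kappa_i\varphi(m_i)$. If $i=r$, admissibility and $|\Delta|\le2m_r/\delta$ give $\xi_{r+1}\le-(\kappa_r-2/\delta)\varphi(m_r)$. In both cases the right-hand side of (14) is nonpositive once $\kappa_i\ge2+2/\delta+C_i/b_0$. $\square$

### 2.2 Closed-loop stability analysis

**Theorem 4.** *Let system (1) satisfy Properties 2.1–2.3, and fix $\delta>0$. If the gains are successively large, the feedback (4) has the following properties.*

1. *The closed loop is ISS with respect to $d$, uniformly in $\bar\mu$ and $\mu(\cdot)$.*
2. *For a constant $c_z$ independent of $\delta$,*
$$
\limsup_{t\to\infty}|\xi_1|\le\delta\|d\|,\qquad\limsup_{t\to\infty}|z|\le c_z\,\delta\|d\|\,g(\delta\|d\|).
$$
3. *$|u|\le10\kappa_r\,\varphi(|\xi|)$ for every $\xi$.*
4. *If $d_1=\dots=d_{r-1}=0$, then for any $\delta'>0$, increasing $\kappa_r$ alone gives point (2) with $\delta'$ in place of $\delta$, and also $\limsup|\xi|\le B_r(\delta'\|d\|)$.*

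*Points (1) and (2) hold for every admissible feedback.*

*Proof.* Let $W=(z^TQz)^{1/2}$, where $QF+F^TQ=-I$. By compactness, there are $c_1\ge1$ and $\lambda\in(0,1]$, independent of $\bar\mu$, such that
$$
|z|/c_1\le W\le c_1|z|,\qquad \dot W\le-2\lambda W+c_1|\xi_1|g(|\xi_1|)\quad(z\ne0).
$$
Put $\chi(s)=c_1sg(s)/\lambda$, $c_z=c_1^2/\lambda$ and $U=\max\{\chi(V),W\}$. Choose the gains according to Lemma 3.

Consider almost any time at which $U>\chi(\delta\|d\|)$. If $U=W$, then $W\ge\chi(|\xi_1|)$, so $\dot U\le-\lambda U$. If $U=\chi(V)$, then Lemma 3 applies, so $\dot U\le-\chi'(V)V\le-U$. It follows that
$$
U(t)\le\max\{e^{-\lambda t}U(0),\ \chi(\delta\|d\|)\}.\tag{15}
$$
By Lemma 2, $B_r^{-1}(|\xi|)\le V\le2|\xi|$. Hence $U$ lies between two $\mathcal K_\infty$ functions of $|(z,\xi)|$. Solutions therefore exist for all $t\ge0$, and (15) proves points (1) and (2).

Point (3) is immediate from (4). For point (4), note that when $d_1=\dots=d_{r-1}=0$, the number $\delta$ enters the proof of Lemma 3 only for $i=r$. Neither $V$ nor $B_r$ depends on $\kappa_r$, so (15) with $\delta'$ gives the claim. $\square$

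## 3 Class $\mathcal C_1(p)$ systems

For $p>1$, the subclass $\mathcal C_1(p)$ is singled out by one more property.

**Property 3.1.** In (1) the state $z$ is absent, the $b_i$ are bounded, and Property 2.3 holds with $\nu=0$ and $\gamma(s)=(1+s)^{p-1}$.

All lower bounds will be proved for the following member of $\mathcal C_1(p)$:
$$
\dot\xi_i=\xi_{i+1}+(1+m_i^2)^{(p-1)/2}\mu_i^T\xi^i,\qquad\mu_i\in\mathbb R^i,\quad|\mu_i|\le1,\quad1\le i\le r,\tag{16}
$$
where $\xi_{r+1}=u=k(\xi)$.

*Remark 3.1.* Any $C^1$ curve satisfying $|\dot\xi_i-\xi_{i+1}|\le m_i^p$ for all $i$ solves (16) for some measurable $\mu$. It suffices to take $\mu_i$ parallel to $\xi^i$. If the curve is constant, so is $\mu$.

### 3.1 Preliminary results

The next lemma shows that the two regions in which an admissible feedback is constrained are well separated.

**Lemma 5.** *Let $\gamma(s)=(1+s)^{p-1}$. There is $\theta\in(0,1)$, depending on the gains, such that $P_r(\xi)=V(\xi)$ implies $P_r(-\xi)\le(1-\theta)V(\xi)$. Moreover, $|P_r|\le V$ everywhere.*

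*Proof.* By Lemma 1(1) and backward induction in (6), $\eta_l(\xi)+\eta_l(-\xi)\ge0$. Hence $P_r(\xi)\ge-P_r(-\xi)\ge-V(\xi)$, which is the last claim.

Let $R=V(\xi)>0$ and $\beta_l=R(1+R)^{p^{l-1}-1}$. For each fixed $C>0$, the ratio $\varphi(C\beta_l)/\beta_{l+1}$ lies between two positive constants. In particular, $B_l(R)\le C\beta_l$.

Write $\tau_l^\pm(\varrho)=\tau_l(\pm\xi,\varrho)$ for $0\le\varrho\le R$. Differentiating (7), and using Lemma 1(2), Lemma 1(3) and Lemma 2(2), gives
$$
0<\frac{d\tau_{l+1}^-}{d\varrho}\le C\varphi'(C\beta_l)\frac{d\tau_l^-}{d\varrho}\le C\frac{\beta_{l+1}}{\beta_l}\frac{d\tau_l^-}{d\varrho}.
$$
Thus $d\tau_r^-/d\varrho\le C\beta_r/R$.

Now evaluate at $\varrho=R$. Let $\sigma_l^\pm=\tau_l^\pm\mp\xi_l\ge0$ and $\omega_l=\sigma_l^++\sigma_l^-=\tau_l^++\tau_l^-$, so that $\omega_1=2R$. Adding (11) for $\xi$ and for $-\xi$ gives $\omega_l\ge m_l/2$.

Suppose $\omega_l>0$. The larger of $\sigma_l^\pm$, say $\sigma_l^+$, is at least $\omega_l/2>m_l/16$. By (8) and (9), $\omega_{l+1}\ge\tau_{l+1}^+/2$ and $w=\varphi^{-1}(\tau_{l+1}^+/\kappa_l)\ge m_l$. Lemma 1(2) then gives $\sigma_l^+\le w$, and so
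$$
\omega_{l+1}\ge\kappa_l\varphi(w)/2\ge\varphi(\omega_l/2).
$$
By induction, $\omega_r\ge\beta_r/C$.

If $P_r(\xi)=R$, then $\sigma_r^+=0$ and $\sigma_r^-=\omega_r$. Therefore
$$
\tau_r^-((1-\theta)R)+\xi_r\ge\omega_r-C\theta\beta_r\ge0
$$
for small $\theta$. This means $P_r(-\xi)\le(1-\theta)R$. $\square$

The second lemma produces escaping solutions. Fix $j\le r$, and write $x=\xi^{j-1}$ and $s=\xi_j$. A *strip* is a set $O\times(S,\infty)$ of pairs $(x,s)$, where $S\ge1$ and $O$ is an open ball of $\mathbb R^{j-1}$ (a point if $j=1$). Every strip contains a substrip on which a given nonzero polynomial does not vanish and has the sign of its leading coefficient in $s$.

We use Puiseux's theorem with parameters in the following generic form (see [18], and [19] for semialgebraic functions). If $\zeta$ is semialgebraic on a strip, then on some substrip either $\zeta\equiv0$, or $\zeta=s^\varrho\zeta_0(x,s^{-1/N})$. Here $\varrho$ is rational, $N$ is a positive integer, and $\zeta_0$ is analytic and nonvanishing near $\bar O\times[0,S^{-1/N}]$. In either case,
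$$
s|\partial_s\zeta|+|\nabla_x\zeta|\le C|\zeta|.\tag{17}
$$

**Lemma 6.** *Let $p\ge3$ and let $k$ be a polynomial. Suppose that $\zeta_{j+1},\dots,\zeta_r$ are semialgebraic on a strip, and that the points $\xi=(x,s,\zeta_{j+1},\dots,\zeta_r)$, with $\xi_{r+1}=k(\xi)$, satisfy*
$$
\xi_{j+1}\ge-s^p/2,\qquad|\xi_{l+1}|\le m_l^p/2\quad(j<l\le r).
$$
*Then, for some measurable $\mu$, system (16) has a solution with finite escape time.*

*Proof.* Pass to a substrip on which every $\zeta_l$ satisfies (17). Let $(x,s)$ evolve according to
$$
\dot\xi_l=\xi_{l+1}\quad(l<j),\qquad\dot s=\max\{\xi_{j+1},s^{5/2}\},
$$
and set $\xi_l=\zeta_l(x,s)$ for $j<l\le r$. Start at the centre of $O$, with $s(0)$ large. Since $|dx/ds|\le Cs^{-3/2}$, the point $x$ stays in a compact subset of $O$. Hence $s\to\infty$ in finite time.

Along this curve, $0\le\dot s-\xi_{j+1}\le s^{5/2}+s^p/2\le m_j^p$. For $j<l\le r$, one has $m_l\ge\max\{s,|\xi_{j+1}|\}$, so (17) gives
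$$
|\dot\xi_l|\le Cm_l(\dot s/s+s)\le Cm_l^{5/2}\le m_l^p/2.
$$
By Remark 3.1, the curve is a solution. $\square$

### 3.2 Least growth of a stabilizing feedback

For a feedback $k$, let $\mathrm{Amp}(R)$ and $\mathrm{Lip}(R)$ be the maximum of $|k|$ and the Lipschitz constant of $k$ on the ball $|\xi|\le R$. Let $\mathrm{Peak}(R)$ be the supremum of $|u(t)|$ over $t\ge0$, $\mu(\cdot)$ and $|\xi(0)|\le R$, with $d=0$.

**Theorem 7.** *Let $p>1$.*

1. *For every system in $\mathcal C_1(p)$ and every $\delta>0$, there is a locally Lipschitz static feedback that gives ISS with $\limsup|\xi_1|\le\delta\|d\|$ and satisfies, for all $R\ge1$,*
$$
\mathrm{Amp}(R)\le CR^p,\qquad\mathrm{Lip}(R)\le CR^{\,p-p^{1-r}},\qquad\mathrm{Peak}(R)\le CR^{\,p^r}.
$$
2. *If a locally Lipschitz static feedback makes the origin of (16) globally asymptotically stable for every constant $\mu$, then, for all $R\ge\sqrt r$,*
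$$
\mathrm{Amp}(R)\ge R^p,\qquad\mathrm{Lip}(R)\ge(R/\sqrt r)^{\,p-p^{1-r}},\qquad\mathrm{Peak}(R)\ge R^{\,p^r}.
$$

*Proof.* For point (1), take successively large gains, take $\theta$ from Lemma 5, and set
$$
k(\xi)=-\frac{\kappa_r}\theta\,\varphi(|\xi|)\,\frac{P_r(\xi)-P_r(-\xi)}{V(\xi)},\qquad k(0)=0.
$$
The last fraction has modulus at most 2, which gives the amplitude bound. Since $P_r$ and $V$ are globally Lipschitz, almost everywhere
$$
|\nabla k|\le C\big(\varphi'(|\xi|)+\varphi(|\xi|)/V\big).
$$
Lemma 2(2) gives $|\xi|\le CV$ when $V\le1$, and $1+|\xi|\le CV^{p^{r-1}}$ when $V\ge1$. Hence $|\nabla k|\le C(1+|\xi|)^{p-p^{1-r}}$, which is the slope bound.

By Lemma 5, $k$ is admissible, so Theorem 4 applies. When $d=0$, Lemma 3 gives $V(\xi(t))\le V(\xi(0))\le2R$. Thus $|\xi(t)|\le CR^{p^{r-1}}$, and the peak bound follows.

For point (2), consider the set
$$
\mathcal E=\{\xi:\ \xi_1\ne0,\ |\xi_{i+1}|\le m_i^p\text{ for }i<r\}.
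$$
There is no nonzero equilibrium for any constant $\mu$. By Remark 3.1, $|k(\xi)|>|\xi|^p$ on $\mathcal E$. The point $(R,0,\dots,0)$ gives the amplitude bound.

Each half $\mathcal E\cap\{\pm\xi_1>0\}$ is path-connected, as one sees by shrinking $\xi_r,\dots,\xi_2$ to zero in this order. So $k$ has constant sign on each half. Now the image of a locally Lipschitz vector field with an asymptotically stable equilibrium contains a neighbourhood of zero (Brockett's condition, in the form of [20]). Applied to $(\xi_2,\dots,\xi_r,k(\xi))$, this shows that $k(\xi_1,0,\dots,0)$ takes both signs. The two halves therefore carry opposite signs.

Choose $s\ge1$ with $\sqrt r\,s^{p^{r-1}}=R$. The two points $(\pm s,s^p,\dots,s^{p^{r-1}})$ lie in $\mathcal E$ and in the ball of radius $R$. Their distance is $2s$, and the values of $k$ differ by at least $2s^{p^r}$. This gives the slope bound.

Finally, take $\mu_1=1$, $\mu_i=(0,\dots,0,-1)^T$ for $i\ge2$, and $\xi(0)=(R,0,\dots,0)$. At the last time at which $\xi_1=R$, one has $\dot\xi_1\le0$, so $\xi_2\le-R^p$. For $i\ge2$, at the first time at which $|\xi_i|$ reaches a level $S>0$, its derivative is nonnegative, so $|\xi_{i+1}|\ge S^p$. By induction, $|u|$ reaches $R^{p^r}$. $\square$

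**Theorem 8.** *Let $p\ge3$ be an integer, and put $n=2\lfloor p/2\rfloor$.*

1. *For every system in $\mathcal C_1(p)$ and every $\delta>0$, the polynomial feedback of degree $1+rn$*
$$
\bar\alpha_0=0,\qquad\bar\alpha_i=-\kappa_i(1+m_i^2)^{n/2}(\xi_i-\bar\alpha_{i-1}),\qquad u=\bar\alpha_r,\tag{18}
$$
*with successively large gains, gives ISS with $\limsup|\xi_1|\le\delta\|d\|$.*
2. *Under any polynomial static feedback of degree less than $1+rn$, system (16) has a solution with finite escape time, for some measurable $\mu$.*

*Proof of point (1).* Put $\rho_i=(1+m_i^2)^{n/2}$ and $L_i=\kappa_i\rho_i\ge1$. For $i\le r+1$, define
$$
\bar\xi_i=\frac{\xi_i}{L_1\cdots L_{i-1}},\qquad s_i=\bar\xi_1+\dots+\bar\xi_i.
$$
Then $\bar\alpha_i=-L_1\cdots L_i\,s_i$, and hence $s_{r+1}=\Delta/(L_1\cdots L_r)$.

Let $\bar V=\max_{i\le r}2^i|s_i|$. Then $|\bar\xi_j|\le\bar V$ for $j\le r$. Since $L_j$ depends only on $\xi^j$, the function $\bar V$ is positive definite and proper.

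Suppose $\bar V=2^i|s_i|\ge\delta|d|$, so that $|d|\le C\bar V\le Cm_i$. Since $n\ge\max\{2,p-1\}$, for $l<i$ one has
$$
\frac{|\dot L_l|}{L_l}\le\frac{n|\dot\xi^l|}{(1+m_l^2)^{1/2}}\le C(\rho_l+m_i)\le C\rho_i.
$$
Also $m_j/(L_1\cdots L_{j-1})\le r\bar V$. It follows that $|\dot{\bar\xi}_j-b_jL_j\bar\xi_{j+1}|\le C\rho_i\bar V$ for $j\le i$. Summing over $j$ gives
$$
|\dot s_i-b_iL_i(s_{i+1}-s_i)|\le C_i\rho_i\bar V,
$$
where $C_i$ does not depend on $\kappa_i,\dots,\kappa_r$.

Moreover, $|s_{i+1}|\le|s_i|/2$. This holds by maximality if $i<r$, and also for $i=r$ if $\kappa_r\ge2^{r+1}/\delta$. Therefore, almost everywhere,
$$
\dot{\bar V}\le(2^iC_i-b_0\kappa_i/2)\rho_i\bar V\le-\bar V
$$
for large $\kappa_i$. Since $|\xi_1|\le\bar V$, point (1) follows.

*Proof of point (2).* Let $k$ be a polynomial under which no solution escapes in finite time. Its mirror image $-k(-\xi)$ has the same property. We determine the sign of $k$ on certain regions at infinity, and then count degrees.

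*Step 1: signs along the axes.* Let $k_j(x,s)=k(x,s,0,\dots,0)$, with $x\in\mathbb R^{j-1}$. We claim that $k_j$ is nonzero, has odd degree in $s$, and has leading coefficient $\ell_j(x)\le0$. If the claim fails, then $k_j$ or its mirror image is nonnegative on a strip. By symmetry, it suffices to exclude that $k_j\ge0$ on a strip.

For $j=r$, Lemma 6 excludes even the inequality $k\ge-s^p/2$ on a strip. This proves the claim, and also shows that $k$ has degree at least $p$ in $\xi_r$.

Assume the claim for $j+1$, and suppose $k_j\ge0$ on a strip. On a substrip, $\ell_{j+1}(x,s)<0$. There the polynomial $v\mapsto k_{j+1}(x,s,v)$ is nonnegative at $v=0$ and tends to $-\infty$ as $v\to\infty$. Let $\zeta_{j+1}$ be its least nonnegative root, which is semialgebraic, and set the remaining $\zeta_l$ equal to zero. Lemma 6 gives a contradiction. The claim follows by downward induction.

*Step 2: signs on cones.* For a monomial $\xi^a$, define the weighted degree
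$$
\deg_j(a)=\sum_{l\ge j}a_l\,p^{l-j}.
$$
Let $N_j$ be its maximum over the monomials of $k$, and let $k^{(j)}$ be the sum of the terms attaining it. We claim that $v_jk^{(j)}(v)\le0$ on the set
$$
\mathcal K_j=\{v\in\mathbb R^r:\ |v_j|=1,\ |v_{l+1}|\le|v_l|^p/2\text{ for }j\le l<r\}.
$$
For $j=r$ this is Step 1. If the claim fails for some $j<r$, we may assume by symmetry that $v_j=1$ and $k^{(j)}(v)>0$. For $0\le\lambda\le1$, let $\xi(\lambda)$ have first $j$ coordinates $(x,s)$ and remaining coordinates
$$
\xi_l(\lambda)=v_l(\lambda s)^{p^{l-j}},\qquad l>j.
$$
These points satisfy $|\xi_{l+1}|\le|\xi_l|^p/2$ for $j\le l<r$. Furthermore,
$$
k(\xi(1))=s^{N_j}k^{(j)}(x,v_j,\dots,v_r)+O(s^{N_j-1}),
$$
which is positive on a strip with $x$ near $(v_1,\dots,v_{j-1})$. By Step 1, $k(\xi(0))<0$ on a substrip. The least root $\lambda(x,s)\in(0,1)$ of $k(\xi(\lambda))$ is semialgebraic, and Lemma 6 again gives a contradiction.

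*Step 3: parity.* Setting $v_j=1$ merges no two terms of $k^{(j)}$, and $\mathcal K_j$ has nonempty interior in the hyperplane $v_j=1$. Thus $v_jk^{(j)}(v)$ is negative somewhere on $\mathcal K_j$.

The set $\mathcal K_j$ is invariant under the $2^r$ changes of sign of the coordinates. By Step 2, the average of $v_jk^{(j)}(v)$ over these changes is therefore not identically zero. This average retains only the monomials whose exponents are all even. Hence $k^{(j)}$ contains a monomial in which $a_j$ is odd and every other exponent is even. In particular, every $N_j$ is odd.

Let $\xi^a$ be such a monomial for $j=1$. Then $\deg_1(a)=N_1$. For $j\ge2$, the number $\deg_j(a)$ is even, and hence at most $N_j-1$. Since $a_j=\deg_j(a)-p\deg_{j+1}(a)$, with $\deg_{r+1}=0$,
$$
\begin{aligned}
\deg k\ge\sum_ja_j&=N_1-(p-1)\sum_{j\ge2}\deg_j(a)\\
&\ge N_r+\sum_{j<r}(N_j-pN_{j+1})+(r-1)(p-1).
\end{aligned}
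$$
Here $N_r\ge p$ by Step 1, and $N_j\ge pN_{j+1}$ by the definition of the weights. For odd $p$, this gives $\deg k\ge1+r(p-1)$. For even $p$, these $r$ inequalities are strict because the $N_j$ are odd, and so $\deg k\ge1+rp$. In both cases, $\deg k\ge1+rn$. $\square$

## 4 Class $\mathcal C_2$ systems

The second class is described by the following properties.

**Property 4.1.** The dynamics are
$$
\dot x=F(\mu)x+G(y,\mu)y+\bar g(\mu)\Gamma(y)(u+\Delta),\qquad\dot y=H(\mu)x+K(y,\mu)y,\tag{19}
$$
with smooth maps and a constant unknown $\mu$ in a compact set. The function $\Gamma\ge\Gamma_0>0$ is known, $\|\Delta\|\le\bar\Delta$ with $\bar\Delta$ known, and only the scalar $y$ is measured.

**Property 4.2.** The zero-dynamics are asymptotically stable. The relative degree is $r\ge2$, that is, $HF^i\bar g=0$ for $i<r-2$, and $b=HF^{r-2}\bar g\ge b_0>0$.

**Property 4.3.** Write $\Gamma(y)=\Gamma(0)+\Gamma_1(y)y$. Then $|G|+|K|+|\Gamma_1|\le c\gamma(|y|/2)$, where $\gamma\ge1$ is known, nondecreasing and $C^1$, and satisfies (2) with $\nu=0$.

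By the construction in Remark 2.1, such a $\gamma$ always exists. For powers, the factor $1/2$ affects only the constant.

### 4.1 Preliminary results

Consider the filter
$$
\dot\xi_i=-\xi_i+\xi_{i+1}\quad(2\le i\le r),\qquad\xi_{r+1}=\Gamma(y)u,\tag{20}
$$
and put $\xi_1=y$. The following reduction comes from [17, 4, 1]. It is repeated in order to track the growth of its terms.

**Lemma 9.** *System (19)–(20) can be written in the form (1), with input $\Gamma(y)u$, so that Properties 2.1–2.3 hold with the same $\gamma$ and with $\nu=0$. The only additive disturbance is $d_1$, and $\|d_1\|\le C\|\Delta\|$.*

*Proof.* Define
$$
\pi=\frac{(F+I)^{r-1}\bar g}b,\qquad\tilde F=F-\pi H,\qquad\bar z=x-\sum_{i=2}^r(F+I)^{r-i}\bar g\,\xi_i-\pi y.
$$
Differentiation gives
$$
\dot{\bar z}=\tilde F\bar z+(\tilde F\pi+G-\pi K)y+\bar g\Gamma(y)\Delta,\qquad\dot y=H\bar z+(H\pi+K)y+b\xi_2.
$$
The matrix $\tilde F$ is Hurwitz by Property 4.2, because
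$$
\det(sI-\tilde F)=b^{-1}(s+1)^{r-1}\det(sI-F)\,H(sI-F)^{-1}\bar g.
$$
Let $\dot z_\Delta=\tilde Fz_\Delta+\bar g\Gamma(0)\Delta$ with $z_\Delta(0)=0$, so that $\|z_\Delta\|\le C\|\Delta\|$. Then $z=\bar z-z_\Delta$ satisfies
$$
\dot z=\tilde Fz+\big(\tilde F\pi+G-\pi K+\bar g\Gamma_1(y)\Delta\big)y.
$$
This is the form (1), with $d_1=Hz_\Delta$ and with $\Delta\in[-\bar\Delta,\bar\Delta]$ counted among the time-varying parameters. The bounds (3) hold with constant $h$ and with $g(s)=C\gamma(s/2)$. $\square$

### 4.2 Closed-loop stability analysis

**Theorem 10.** *Let system (19) satisfy Properties 4.1–4.3, and fix $\delta>0$. Apply the filter (20) and the control $u=\alpha_r(y,\xi_2,\dots,\xi_r)/\Gamma(y)$, with $\alpha_r$ as in (4) and successively large gains. Then:*

1. *The closed loop satisfies an ISS estimate for all initial states and all $\|\Delta\|\le\bar\Delta$.*
2. *$\limsup_{t\to\infty}|y|\le\delta\|\Delta\|$.*
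3. *$|u|\le C\varphi(|(y,\xi_2,\dots,\xi_r)|)$.*

*Proof.* Apply Theorem 4 to the system of Lemma 9, with $\delta$ divided by the constant in that lemma. The state $x$ is a linear function of $(z,z_\Delta,\xi)$ with bounded coefficients, and $z(0)$ is such a function of $(x(0),\xi(0))$. Since $\|z_\Delta\|\le C\|\Delta\|$, the ISS estimate carries over to $(x,\xi)$. Point (3) follows from $\Gamma\ge\Gamma_0$. $\square$

## 5 Examples

Consider first system (16) with cubic growth, $p=3$. In the recursion of [1] with polynomial gains, a virtual control of degree $D$ requires a next gain of degree at least $2(D-1)$. The next virtual control then has degree at least $3D-2$. The table compares the outcome with Theorems 7 and 8.

| | $r=2$ | $r=3$ | $r=5$ | $r=10$ |
|---|---|---|---|---|
| Degree from the recursion of [1], at least | 7 | 19 | 163 | 39367 |
| Least polynomial degree | 5 | 7 | 11 | 21 |
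| Least amplitude exponent | 3 | 3 | 3 | 3 |
| Least slope exponent | $3-3^{-1}$ | $3-3^{-2}$ | $3-3^{-4}$ | $3-3^{-9}$ |
| Least peak exponent | 9 | 27 | 243 | 59049 |

The last row shows where an exponential dependence on $r$ is unavoidable. The uncertainty can force large excursions of the later states, whatever the feedback.

Consider next a system (1) without zero-dynamics, with $|K_i|\le ce^{m_i}$ and $b_0\le b_i\le ce^{m_i}$. Property 2.3 holds with $\gamma(s)=e^s$ and $q=\nu=1$. For every $r$, Theorem 4 gives ISS with $|u|\le C|\xi|e^{|\xi|}$, so even the rate in the exponential is preserved.

Finally, consider the two examples of [1]. The first satisfies Property 2.3 with $\gamma(s)=(1+s)^4$ and $\nu=1$, so a feedback of growth order five suffices. The second satisfies Property 4.3 with $\gamma(s)=(1+s)^3$, so the filter (20) followed by a map of growth order four suffices.

## 6 Conclusions

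For systems in $\mathcal C_1$, global robust disturbance rejection has been achieved by a static feedback bounded by a constant multiple of any envelope satisfying Property 2.3, whatever the length of the chain. For $\mathcal C_1(p)$, the least worst-case exponents of amplitude, slope and peak have been determined, as has the least polynomial degree for integer $p\ge3$. For systems in $\mathcal C_2$, the amplitude bound holds with a fixed linear filter.

Three questions are not settled here: the best dependence of the constants on $r$ and $\delta$, envelopes such as $s\log s$ that are superlinear but violate (2), and the least polynomial degree for $p=2$.

## References

[1] S. Messineo. Disturbance rejection for classes of nonlinear systems. arXiv:2609.10553, 2026.

[2] Z.-P. Jiang and I. Mareels. A small-gain control method for nonlinear cascaded systems with dynamic uncertainties. *IEEE Trans. Automat. Control*, 42, 1997.

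[3] R. A. Freeman and P. V. Kokotović. *Robust Nonlinear Control Design*. Birkhäuser, 1996.

[4] A. Isidori. *Nonlinear Control Systems II*, Chapter 11. Springer, 1999.

[5] I. Karafyllis, A. Aslanidis and M. Krstic. Partial-state deadzone-adapted disturbance suppression control for strict-feedback systems. arXiv:2610.05797, 2026.

[6] J. Tsinias. A theorem on global stabilization of nonlinear systems by linear feedback. *Systems Control Lett.*, 17, 1991.

[7] R. A. Freeman and L. Praly. Integrator backstepping for bounded controls and control rates. *IEEE Trans. Automat. Control*, 43, 1998.

[8] I. Karafyllis, C. Kravaris and N. Kalogerakis. Relaxed Lyapunov criteria for robust global stabilization of nonlinear systems. arXiv:0810.0776, 2008.

[9] R. A. Freeman and P. V. Kokotović. Design of "softer" robust nonlinear control laws. *Automatica*, 29:1425–1437, 1993.

[10] D. Swaroop, J. K. Hedrick, P. P. Yip and J. C. Gerdes. Dynamic surface control for a class of nonlinear systems. *IEEE Trans. Automat. Control*, 45, 2000.

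[11] C. P. Bechlioulis and G. A. Rovithakis. A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica*, 50, 2014.

[12] P. Krishnamurthy and F. Khorrami. Dynamic high-gain scaling: state and output feedback with application to systems with ISS appended dynamics driven by all states. *IEEE Trans. Automat. Control*, 49, 2004. See also arXiv:2206.03195.

[13] M. Krstic and M. Bement. Nonovershooting control of strict-feedback nonlinear systems. *IEEE Trans. Automat. Control*, 51, 2006.

[14] A. R. Teel. Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems Control Lett.*, 18, 1992.

[15] A. Levant. Quasi-continuous high-order sliding-mode controllers. *IEEE Trans. Automat. Control*, 50, 2005.

[16] Z.-P. Jiang, I. Mareels and Y. Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica*, 32, 1996.

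[17] R. Marino and P. Tomei. Global adaptive output-feedback control of nonlinear systems, Part II: Nonlinear parameterization. *IEEE Trans. Automat. Control*, 38, 1993.

[18] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*, 32, 1984.

[19] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[20] J. Zabczyk. Some comments on stabilizability. *Appl. Math. Optim.*, 19, 1989.
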